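# Exact concave minimization of fixed rank with logarithmically many evaluations at extreme points, after a random linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize, over a polytope with $N$ extreme points, the sum of a linear function and a concave function of $k$ linear forms. The concave function is accessed through its values and has a known Lipschitz bound, normalized to 1. The objective is perturbed by a random combination of the $k$ forms, whose coefficient vector lies in $[-1,1]^k$ and has density at most $\varphi$. A randomized covering algorithm then finds an exact minimizer. On average it uses $(2k)^{O(k)}\varphi\log N$ evaluations, all at extreme points, and $(2k)^{O(k)}\varphi\log^2N$ linear programs. The polytope is not perturbed and may be degenerate. For fixed $k$, $\varphi\ge 8$ and $N\ge16\varphi^2$, the number of evaluations is optimal up to a constant factor. Without the perturbation, an exact algorithm that evaluates only at extreme points can be forced to make $N/16$ evaluations in dimension 3, on instances where five values prove optimality.

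**Key Words:** concave minimization, covering algorithm, function evaluations, smoothed analysis.

**Résumé**

Nous minimisons, sur un polytope à $N$ sommets, la somme d'une fonction linéaire et d'une fonction concave 1-lipschitzienne de $k$ formes linéaires. Après une perturbation linéaire aléatoire de densité bornée, un algorithme de recouvrement randomisé trouve un minimum exact. Pour $k$ et la borne sur la densité fixés, il utilise en moyenne $O(\log N)$ évaluations, toutes en des sommets, et $O(\log^2N)$ programmes linéaires.

**Mots clés :** minimisation concave; algorithme de recouvrement; analyse lissée.

## 1 Introduction

Let $P\subset\mathbb R^n$ be a polytope with a set $V$ of $N\ge2$ extreme points. We consider the problem

$$(CP_c)\qquad f^*=\min\{f_c(x)\mid x\in P\},\qquad f_c(x)=g(Bx)+a\cdot x-c\cdot Bx,$$

where $B\in\mathbb R^{k\times n}$, $a\in\mathbb R^n$ and $c\in[-1,1]^k$. The function $g$ is concave on $BP$ and satisfies

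$$|g(z)-g(z')|\le\|z-z'\|_1 .$$

We call such a function *admissible*. Any other known Lipschitz bound reduces to this one by scaling. The data $P$, $B$ and $a$ are known, whereas $g$ can only be evaluated. The choice $k=n$, $B=I$, $a=0$ gives the general problem of minimizing a Lipschitz concave function over a polytope. Small values of $k$ give the low rank problems of [11]. These are NP-hard already for $k=1$ and $g$ quadratic [17].

Some extreme point solves $(CP_c)$, so $N$ evaluations always suffice. Finite variants of the simplicial algorithm of Horst [9] were given by Benson and Sayin [5], Nast [15], and Locatelli and Thoai [12], among others. Meyer [14] obtained finiteness by covering each simplex with overlapping sons. His algorithm evaluates the objective only at extreme points of $P$ and of an initial simplex. It is aimed at degenerate polytopes and expensive objectives, and on one test instance it needs 201 evaluations against 2862 for $\omega$-subdivision. The only bound that follows from its analysis is however $N+n+1$. This raises the question studied here: how many extreme points does an exact algorithm really have to evaluate?

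In the worst case all of them are needed, as a constant objective shows. For Lipschitz optimization, one can do better by comparing an algorithm with the cost of certifying the given instance [3]. Proposition 7 shows that this comparison does not help here: in dimension 3, five values may prove optimality while every algorithm restricted to extreme points needs order $N$ of them.

We therefore turn to smoothed analysis [19], with the bounded density model of Beier and Vöcking [4]. The vector $c$ is random with density at most $\varphi$, and all other data are arbitrary. For example, $c$ uniform in $[-\sigma,\sigma]^k$ gives $\varphi=(2\sigma)^{-k}$. Our main result is that, for every fixed $k$, the optimal expected number of evaluations is

$$\Theta(\varphi\log N).$$

The upper bound (Theorem 1) holds for all $\varphi$ and $N$. It is attained by evaluating only at extreme points, and requires $O(\varphi\log^2N)$ linear programs over $P$. It depends neither on $n$ nor on the size or conditioning of the data. The lower bound (Theorem 2) holds for $\varphi\ge8$ and $N\ge16\varphi^2$, even when $g$ may be evaluated anywhere on $BP$.

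Suppose that $P$ is defined by $m$ inequalities. In fixed dimension, $O(\varphi\log m)$ evaluations then suffice on average, although $N$ may be of order $m^{\lfloor n/2\rfloor}$. For fixed $k$ and arbitrary $n$, the problem has polynomial smoothed complexity in the real-number model with a linear programming oracle (Corollary 1).

The closest earlier result known to us is due to Kelner and Nikolova [10]. They treat low rank quasi-concave functions over polytopes with small integer extreme points, by showing that a randomly perturbed projection of the polytope has few extreme points. Röglin and Teng [18] bound the number of Pareto optima of perturbed 0–1 problems. These analyses need no Lipschitz bound, but they perturb the linear forms and use integrality. Here only $k$ numbers are random and the projection is unchanged. It may have exponentially many extreme points [1], so these cannot be enumerated. Approximation schemes for low rank problems [20, 8] are polynomial in the inverse of the accuracy, and do not give such bounds for exact solutions.

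Our algorithm keeps three features of [14]: evaluations are made at extreme points, sons may overlap and extend outside their father, and a list prevents duplicated work. The covering takes place in the space of multipliers, as in the dual methods described in [11]. Its cells are derived from Macbeath regions [13, 7], whose packing properties are a standard tool in convex geometry [6, 2]. Two further ideas give the logarithmic bound. First, $k+1$ suitable evaluations fathom a cell, except with a probability proportional to its volume. Second, the cells are ordered by volume rather than by accuracy, which removes the dependence on the numerical data.

Section 2 develops the basic operations and Section 3 assembles them into the algorithm. Section 4 bounds its complexity, Section 5 gives the lower bounds, and Section 6 lists some open questions.

## 2 Basic operations

Put $Q=[-2,2]^k$. For $X\subset\mathbb R^k$, let $|X|=\operatorname{vol}(X)/\operatorname{vol}(Q)$. *Symmetric* means symmetric about the origin. All ties are broken by fixed rules, for instance lexicographically, so that the sets considered below are measurable.

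### 2.1 Multipliers

For $y\in\mathbb R^k$, consider the linear program

$$h(y)=\max\{y\cdot Bx-a\cdot x\mid x\in P\},$$

and let $v(y)\in V$ be an optimal solution. For $u\in P$, define

$$D(y,u)=h(y)-y\cdot Bu+a\cdot u .$$

This quantity is nonnegative and convex in $y$, and $D(y,v(y))=0$. For $v=v(y)$ and any $\Delta\in\mathbb R^k$, expanding the definitions gives

$$\Delta\cdot B(u-v)=D(y,u)+D(y+\Delta,v)-D(y+\Delta,u).\tag{1}$$

**Proposition 1** *There exists $y^*\in Q$ such that $f_c(u)-D(y^*,u)\le f^*$ for all $u\in P$.*

**Proof.** The function $z\mapsto\max_{z'\in BP}\{g(z')-\|z-z'\|_1\}$ is a concave extension of $g$ to $\mathbb R^k$ with the same Lipschitz bound. Let $x^*$ be a minimizer, and let $s$ be a supergradient of this extension at $Bx^*$. Then $\|s\|_\infty\le1$, so $y^*=c-s$ belongs to $Q$. Moreover

$$f_c(u)-f^*\le (s-c)\cdot B(u-x^*)+a\cdot(u-x^*)=D(y^*,u)-D(y^*,x^*)\le D(y^*,u).\qquad\square$$

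The algorithm will cover $Q$ by regions. It will discard a region once it can show that the incumbent is optimal if $y^*$ lies in that region.

### 2.2 Lower bound

Let $\delta_y(\Delta)=h(y+\Delta)+h(y-\Delta)-2h(y)$. This function is convex and even, and it vanishes at $0$. For $\varepsilon\ge0$ put

$$M_\varepsilon(y)=\{\Delta\in Q\mid\delta_y(\Delta)\le\varepsilon\}.$$

These sets are convex, symmetric and nondecreasing in $\varepsilon$. Up to the truncation by $Q$, they are projections of Macbeath regions of the epigraph of $h$. Part (b) below is the usual stability property of such regions (compare [6]).

**Proposition 2**

*(a) If $\Delta\in M_\varepsilon(y)$ and $u\in P$, then $D(y+\Delta,u)\le2D(y,u)+\varepsilon$.*

*(b) If $y'\in y+\frac12M_\varepsilon(y)$, then $\frac13M_\varepsilon(y)\subset M_\varepsilon(y')\subset2M_\varepsilon(y)$.*

**Proof.** Part (a) follows from $D\ge0$ and the identity

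$$D(y+\Delta,u)+D(y-\Delta,u)=2D(y,u)+\delta_y(\Delta).$$

For (b), let $w=y'-y$ and $\psi(\Delta)=D(y+\Delta,v(y))$. The function $\psi$ is convex and nonnegative, and

$$\delta_y(\Delta)=\psi(\Delta)+\psi(-\Delta),\qquad \delta_{y'}(\Delta)=\psi(w+\Delta)+\psi(w-\Delta)-2\psi(w).$$

Let $\Delta\in M_\varepsilon(y)$. Since $\psi(w\pm\Delta/2)\le\frac12\psi(2w)+\frac12\psi(\pm\Delta)$ and $\psi(2w)\le\varepsilon$, we have $\delta_{y'}(\Delta/2)\le3\varepsilon/2$. By convexity, $\delta_{y'}(\Delta/3)\le\varepsilon$.

Conversely, let $\Delta\in M_\varepsilon(y')$. Since $\psi(\pm\Delta/2)\le\frac12\psi(w\pm\Delta)+\frac12\psi(-w)$, we have

$$\delta_y(\Delta/2)\le\varepsilon/2+\psi(w)+\psi(-w)=\varepsilon/2+\delta_y(w)\le\varepsilon.\qquad\square$$

For a nonempty set $U\subset V$, define

$$\alpha(y,\varepsilon,U)=\max_{u\in U}\{f_c(u)-2D(y,u)-\varepsilon\}.$$

Propositions 1 and 2(a) give the bound used for fathoming:

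$$y^*\in y+M_\varepsilon(y)\quad\Longrightarrow\quad\alpha(y,\varepsilon,U)\le f^*.\tag{2}$$

### 2.3 Choice of the extreme points

We now describe a procedure $\mathrm{Shape}(y,\tau)$, for $y\in\mathbb R^k$ and $0<\tau\le1$. It approximates a set $M_\varepsilon(y)$ of volume about $\tau$, and it selects the extreme points to be evaluated. It uses neither $g$ nor $c$.

Let $v=v(y)$ and $S_0=Q$. For $t=0,1,\dots$, perform the following operations.

- Choose vertices $b_1,\dots,b_k$ of $S_t$ that maximize $|\det(b_1,\dots,b_k)|$. Let $C_t=\operatorname{conv}\{\pm b_j/(2k)\mid j=1,\dots,k\}$.
- By solving $2k$ linear programs, find a vertex $\Delta_t$ of $C_t$ that maximizes $D(y+\Delta,v)$. Let $\varepsilon_t$ be the maximum and let $u_t=v(y+\Delta_t)$.
- If $\varepsilon_t=0$ or $|S_t|\le\tau$, set $T=t$ and stop. Otherwise let

$$S_{t+1}=S_t\cap\{\Delta:\ |\Delta\cdot B(u_t-v)|\le D(y,u_t)+\varepsilon_t\}.\tag{3}$$

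Put $S=S_T$ and $\varepsilon=\min_{t\le T}\varepsilon_t$. We can write $S=\{\Delta:|e\cdot\Delta|\le1\text{ for all }e\in E\}$, where $E$ consists of the coordinate vectors divided by 2 and of the vectors

$$e_t=B(u_t-v)/(D(y,u_t)+\varepsilon_t),\qquad t<T.$$

Select $k$ vectors of $E$ whose determinant has the largest absolute value. Let $U$ consist of $v$ and of the points $u_t$ for which $e_t$ was selected. Thus $U$ has at most $k+1$ elements. The procedure returns $(\varepsilon,S,U)$.

We say that $(y,\tau)$ is *inconclusive* for $c$ if this output satisfies

$$\alpha(y,\varepsilon,U)<\min_{u\in U}f_c(u).$$

**Proposition 3** *The procedure stops with $T\le\lceil\log_2(1/\tau)\rceil$. Its output has the following properties.*

*(a) $S/(4k^2)\subset M_\varepsilon(y)\subset S$.*

*(b) $|S|\ge(2k^2)^{-k}\tau$. If $\varepsilon>0$, then $|S|\le\tau$.*

*(c) The set of vectors $c\in[-1,1]^k$ for which $(y,\tau)$ is inconclusive has Lebesgue measure at most $(4k)^k\tau$. It is empty if $\varepsilon=0$.*

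**Proof.** By Cramer's rule, every point of $S_t$ is a combination of $b_1,\dots,b_k$ with coefficients in $[-1,1]$. Hence

$$S_t/(2k^2)\subset C_t\subset S_t .$$

By (1), the slab in (3) contains every $\Delta$ such that $D(y\pm\Delta,v)\le\varepsilon_t$. In particular it contains $C_t$ and $M_{\varepsilon_t}(y)$.

Again by (1), $\Delta_t\cdot B(u_t-v)=D(y,u_t)+\varepsilon_t$. So $\Delta_t$ lies on the boundary of the slab, while $S_t$ contains $\pm2k\Delta_t$. Let $2r$ be the width of the slab, and let $A$ be the $(k-1)$-dimensional volume of the central section of $S_t$ parallel to it. Among parallel sections of a symmetric convex body the central one is the largest (Brunn's theorem), so $\operatorname{vol}S_{t+1}\le2rA$. The double cone over this section with apexes $\pm2k\Delta_t$ lies in $S_t$ and has volume $4rA$. Thus $|S_{t+1}|\le|S_t|/2$, which bounds $T$.

(a) The set $M_\varepsilon(y)$ lies in $Q$ and in every slab, hence in $S$. Choose $t$ with $\varepsilon_t=\varepsilon$. Then $S/(2k^2)\subset C_t$, and $\delta_y\le2\varepsilon$ on $C_t$. By convexity, $\delta_y\le\varepsilon$ on $S/(4k^2)$.

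(b) If $T=0$, then $|S|=1$. Otherwise $|S_{T-1}|>\tau$ and $S\supset C_{T-1}\supset S_{T-1}/(2k^2)$. The second assertion follows from the stopping rule.

(c) If $\varepsilon=0$, then $\alpha(y,0,U)\ge f_c(v)$, so the set is empty. Assume that $\varepsilon>0$. Let $\Pi$ be the parallelepiped defined by $|e\cdot\Delta|\le1$ for the $k$ selected vectors $e$. Every vector of $E$ is a combination of these with coefficients in $[-1,1]$, so $\Pi\subset kS$.

If $(y,\tau)$ is inconclusive for $c$, then for each selected $e_t$,

$$-\varepsilon<f_c(u_t)-f_c(v)<2D(y,u_t)+\varepsilon .$$

The middle term equals a constant minus $c\cdot B(u_t-v)$. Since $\varepsilon\le\varepsilon_t$, the number $e_t\cdot c$ is confined to a fixed interval of length at most 2. The same holds for the selected coordinate vectors, because $c\in[-1,1]^k$. Therefore $c$ lies in a fixed translate of $\Pi$, whose volume is at most $k^k4^k|S|\le(4k)^k\tau$. □

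The number of extreme points enters the analysis only through the next result.

**Proposition 4** *The set $W$ of points $y\in2Q$ for which $\mathrm{Shape}(y,\tau)$ returns $\varepsilon>0$ satisfies*

$$|W|\le2^k\min\{1,\;kN^2\tau^{1/k}\}.$$

**Proof.** Let $r=2\tau^{1/k}$. We may assume that $r\le1$, since otherwise the minimum equals 1.

Let $y\in W$ and $v=v(y)$. By Proposition 3, $|M_0(y)|\le\tau<r^k$, so $M_0(y)$ does not contain $rQ$. Hence $D(y+\Delta,v)>0$ for some $\Delta\in rQ$. With $u=v(y+\Delta)$, identity (1) gives

$$0\le y\cdot B(v-u)-a\cdot(v-u)=D(y,u)<\Delta\cdot B(u-v)\le2rk\,\|B(u-v)\|_\infty .$$

Fix the pair $(u,v)$ and a coordinate where $|B(u-v)|$ is largest. Given the other coordinates of $y$, these inequalities confine that coordinate to an interval of length $2rk$. Since $2Q$ has side 8, the pair accounts for a fraction at most $rk/4$ of $2Q$. There are fewer than $N^2$ pairs. □

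### 2.4 Regions

Let $\Gamma=(2k)^{5k}$ and $\tau_i=\Gamma^{-i}$. For $i\ge1$ and $y\in Q$, the *region of level $i$ with center $y$* is

$$R=y+S/(24k^2),\qquad\text{where }(\varepsilon,S,U)=\mathrm{Shape}(y,\tau_i).$$

We call $\varepsilon$ the *height* of $R$. By Proposition 3,

$$R\subset y+\tfrac16M_\varepsilon(y),\qquad R\subset2Q,\qquad|R|\ge(48k^4)^{-k}\tau_i.\tag{4}$$

The centers chosen by the algorithm will depend on $c$, so Proposition 3(c) cannot be applied to them directly. We will instead compute the bound at a random point of the region. The next result shows that this bound is valid for the whole region.

**Proposition 5** *Let $R$ be a region of level $i$, let $y'\in R$, and let $(\varepsilon',S',U')=\mathrm{Shape}(y',\tau_{i-1})$. Then $R\subset y'+M_{\varepsilon'}(y')$.*

**Proof.** By (4) and Proposition 2(b),

$$R-y'\subset\tfrac13M_\varepsilon(y)\subset M_\varepsilon(y')\subset2S .$$

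It therefore suffices to show that $\varepsilon'\ge\varepsilon$. Otherwise $\varepsilon>0$, so $|S|\le\tau_i$. Also $S'\subset4k^2M_{\varepsilon'}(y')\subset8k^2S$. Hence $(2k^2)^{-k}\tau_{i-1}\le|S'|\le(8k^2)^k\tau_i$. This gives $\Gamma\le(2k)^{4k}$, a contradiction. □

### 2.5 Control of the overlap

Put $\kappa=(5k)^{6k}$ and $\beta=\kappa\,(96k^4)^k\,\Gamma$. Both are of the form $(2k)^{O(k)}$.

**Proposition 6** *Let $R_1,R_2,\dots$ be regions of the same level $i$, with centers $y_1,y_2,\dots$, such that $y_l\notin R_j$ whenever $j<l$.*

*(a) No point belongs to more than $\kappa$ of these regions.*

*(b) If $i=1$, there are at most $\beta$ regions. If $i\ge2$, a region of level $i-1$ with positive height contains at most $\beta$ of their centers.*

**Proof.** Let $\varepsilon^l$ and $S^l$ be the height and the polytope that define $R_l$.

(a) Consider only the regions that contain a given point $z$. For each of them, Proposition 2(b) gives

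$$\tfrac13M_{\varepsilon^l}(y_l)\subset M_{\varepsilon^l}(z)\subset2M_{\varepsilon^l}(y_l).$$

It suffices to bound any finite subfamily. The sets $M_{\varepsilon^l}(z)$ are nested; let $M^-$ be the smallest and $M^+$ the largest. By Proposition 3, $|M^-|\ge(24k^4)^{-k}\tau_i$. If some height is positive, then $|M^+|\le2^k\tau_i$; otherwise $M^+=M^-$. In both cases

$$|M^+|\le(48k^4)^k|M^-| .$$

Each $R_l$ contains $y_l+M^-/(48k^2)$. The sets $y_l+M^-/(96k^2)$ are therefore pairwise disjoint. By (4) we have $y_l\in z+\frac12M^+$, so all these sets lie in $z+M^+$. Comparing volumes, their number is at most $(96k^2)^k(48k^4)^k\le\kappa$.

(b) For $i=1$, part (a) and (4) bound the number of regions by $\kappa\,2^k(48k^4)^k\Gamma=\beta$.

Now let $R^\circ=y^\circ+S^\circ/(24k^2)$ have level $i-1$ and height $\varepsilon^\circ>0$, so that $|S^\circ|\le\tau_{i-1}$. If $y_l\in R^\circ$, then

$$\tfrac13M_{\varepsilon^\circ}(y^\circ)\subset M_{\varepsilon^\circ}(y_l)\subset2S^\circ .$$

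Let $M$ be the smaller of the nested sets $M_{\varepsilon^\circ}(y_l)$ and $M_{\varepsilon^l}(y_l)$. By Proposition 3, $|M|\ge(24k^4)^{-k}\tau_i$. The set $y_l+M/(24k^2)$ lies both in $R_l$ and in $y^\circ+3S^\circ/(24k^2)$. By (a), the number of such centers is at most $\kappa\,3^k(24k^4)^k\Gamma\le\beta$. □

## 3 Algorithm

The algorithm works level by level. It maintains the following quantities:

- $i$: the current level;
- $\mathcal Old$: the regions of level $i-1$ that were not fathomed;
- $\mathcal New$: all regions generated so far at level $i$;
- $\mathcal Kept$: the regions of $\mathcal New$ that were not fathomed;
- $\bar x$ and $\bar f$: the best extreme point evaluated so far, and its value.

**Step 1 (initialization):** set $i=1$, $\mathcal Old=\{Q\}$, $\mathcal New=\mathcal Kept=\emptyset$ and $\bar f=+\infty$.

**Step 2 (center selection):** look for a point $y\in Q$ that belongs to a member of $\mathcal Old$ and to no member of $\mathcal New$. If there is none, go to Step 6.

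**Step 3 (covering):** compute $(\varepsilon,S,U)=\mathrm{Shape}(y,\tau_i)$. Add the region $R=y+S/(24k^2)$ to $\mathcal New$.

**Step 4 (bounding):** if $\varepsilon=0$, set $(y',\varepsilon',U')=(y,0,U)$. Otherwise draw $y'$ uniformly in $R$ and compute $(\varepsilon',S',U')=\mathrm{Shape}(y',\tau_{i-1})$. Evaluate $f_c$ at the points of $U'$, and update $\bar x$ and $\bar f$.

**Step 5 (fathoming):** if $\alpha(y',\varepsilon',U')<\bar f$, add $R$ to $\mathcal Kept$. Return to Step 2.

**Step 6 (next level):** if $\mathcal Kept=\emptyset$, stop and return $\bar x$. Otherwise replace $\mathcal Old$ by $\mathcal Kept$, empty $\mathcal New$ and $\mathcal Kept$, increase $i$ by one, and return to Step 2.

The algorithm needs no knowledge of $c$, $\varphi$ or $N$. It accesses $P$ only through the linear programs of Section 2.1.

## 4 Complexity result

**Theorem 1** *Let $g$ be admissible. For every $c\in[-1,1]^k$, if the algorithm stops, it returns a global minimizer of $(CP_c)$.*

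*Suppose moreover that $c$ is random in $[-1,1]^k$ with density at most $\varphi$, the data $P,B,a,g$ being fixed beforehand. Then the algorithm stops almost surely. For an absolute constant $C$, it makes in expectation at most*

$$(2k)^{Ck}\,\varphi\log N$$

*evaluations, all at extreme points of $P$. It solves in expectation at most $(2k)^{Ck}\varphi\log^2N$ linear programs over $P$.*

**Proof.** We first prove correctness. Every generated region satisfies $R\subset y'+M_{\varepsilon'}(y')$. This follows from (4) if its height is zero, and from Proposition 5 otherwise. If a fathomed region contains $y^*$, then (2) gives $\bar f\le\alpha(y',\varepsilon',U')\le f^*$, and the incumbent is optimal.

Initially $y^*\in Q$. If $y^*$ belongs to a member of $\mathcal Old$, then on reaching Step 6 it belongs to a member of $\mathcal New$. Hence at the end of each level, either $\bar x$ is optimal or $y^*$ lies in a member of $\mathcal Kept$. The algorithm stops only when $\mathcal Kept$ is empty, so the returned point is optimal.

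We now count the regions. Let $n_i$ be the number generated at level $i$, and let $r_i$ be the number kept. Both are zero if the level is not reached. A region of height zero is never kept, because then $\alpha(y,0,U)\ge f_c(v(y))\ge\bar f$. By Step 2, the regions of one level satisfy the hypothesis of Proposition 6. Therefore

$$n_1\le\beta,\qquad n_{i+1}\le\beta r_i.\tag{5}$$

In particular, each level ends after finitely many steps.

Let $Z_i(c)$ be the set of points $y'\in2Q$ such that $(y',\tau_{i-1})$ is inconclusive for $c$. This set does not depend on the run of the algorithm. By Propositions 3(c) and 4 and Fubini's theorem,

$$\mathbb E\,|Z_i(c)|\le\varphi\,(8k)^k\,\tau_{i-1}\,\mu_i,\qquad\text{where }\mu_i=\min\{1,\;kN^2(2k)^{-5(i-1)}\}.\tag{6}$$

In Step 5 we have $\bar f\le\min_{U'}f_c$. Thus a region can be kept only if its random point $y'$ belongs to $Z_i(c)$. Condition on $c$ and on the run up to the creation of a region $R$. The probability that $R$ is kept is then at most

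$$\frac{|R\cap Z_i(c)|}{|R|}\le\frac{(48k^4)^k}{\tau_i}\,|R\cap Z_i(c)| .$$

By Proposition 6(a), the sum of $|R\cap Z_i(c)|$ over the regions of level $i$ is at most $\kappa|Z_i(c)|$, whatever the run. Summing the conditional probabilities and using (6), we obtain

$$\mathbb E\,r_i\le\kappa\,(48k^4)^k(8k)^k\,\Gamma\,\varphi\,\mu_i.\tag{7}$$

The numbers $\mu_i$ equal 1 for $O(\log N)$ indices and then decrease geometrically. Hence $\sum_i\mu_i=O(\log N)$ and $\sum_ii\mu_i=O(\log^2N)$, with absolute constants. Note also that $\varphi\ge2^{-k}$. From (5) and (7),

$$\mathbb E\sum_in_i\le(2k)^{O(k)}\varphi\log N,\qquad\mathbb E\sum_ii\,n_i\le(2k)^{O(k)}\varphi\log^2N .$$

Every level that is reached generates a region, so the first bound implies that the algorithm stops almost surely. A region of level $i$ costs at most $k+1$ evaluations. By Proposition 3, it costs $O(ik\log\Gamma)$ linear programs. The two bounds of the theorem follow. □

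To guarantee termination for every $c$, one may alternate the evaluations of the algorithm with those of a complete enumeration of $V$. This at most doubles the number of evaluations.

**Corollary 1** *Fix $k$, let $P$ be defined by $m$ inequalities, and let $0<q<1$. Under the assumptions of Theorem 1, with probability at least $1-q$ the algorithm solves $(CP_c)$ exactly using*

- *$O(\varphi m/q)$ evaluations;*
- *$O(\varphi m^2/q)$ linear programs;*
- *a number of further operations on real numbers, including uniform random draws, that is polynomial in $n$, $m$, $\varphi$ and $1/q$.*

*If $n$ is also fixed, the first two bounds become $O(\varphi\log m/q)$ and $O(\varphi\log^2m/q)$.*

**Proof.** An extreme point is determined by its active constraints, so $N\le\min\{2^m,m^n\}$. Apply Markov's inequality to the numbers of regions and of linear programs.

Apart from products with $B$ and $a$, all remaining work concerns polytopes in $\mathbb R^k$. At level $i$ these have $O(i)$ facets, and $i$ is at most the number of regions generated. In fixed dimension, their vertices, volumes and uniform samples are obtained in polynomial time by triangulation. Step 2 can be carried out by testing one point in each face of the arrangement formed by the facet hyperplanes of $Q$ and of the members of $\mathcal Old\cup\mathcal New$. This is also polynomial. □

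The corollary applies to concave quadratic programs with a fixed number of negative eigenvalues. It also applies to minimum cost flow problems with arbitrary supplies and finite capacities, in which a fixed number of arcs carry a Lipschitz concave cost. In that case each linear program is an ordinary minimum cost flow problem, which is solvable in strongly polynomial time [16]. The polynomial bound on the total arithmetic work is then independent of the supplies, the capacities and the linear costs.

## 5 Lower bounds on the number of evaluations

In this section, an algorithm is *exact* if, for every admissible $g$ and every $c$, it returns a non-optimal point with probability zero. It may be randomized and may know $c$. It is assumed to stop almost surely on the instances whose cost we bound. The returned point is counted as evaluated.

### 5.1 Perturbed instances

**Theorem 2** *Let $k\ge1$, $\varphi\ge8$ and $N\ge16\varphi^2$. There exist a polygon $P$ with $N$ extreme points, data $B$ and $a$, an admissible $g$, and a density at most $\varphi$ for $c$, with the following property. Every exact algorithm makes in expectation at least*

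$$\frac{\varphi}{32}\ln N$$

*evaluations, even if it may evaluate $g$ anywhere on $BP$.*

**Proof.** Put $\sigma=1/\varphi$. Let $p$ be the convex function on $[1,2^{N-1}]$ with $p(1)=0$ and with slope $l/N$ on $[2^{l-1},2^l]$, for $l=1,\dots,N-1$. Let $P$ be the convex hull of the points $(2^j,p(2^j))$, $j=0,\dots,N-1$.

For $x=(z,t)$, take $Bx=(z,0,\dots,0)$, $a\cdot x=t$ and $g(z)=-(1-\sigma)p(z)$. This function is admissible. Let $c$ be uniform in $[0,\sigma]\times[0,1]^{k-1}$. Then

$$f_c(z,t)=t-(1-\sigma)p(z)-c_1z .$$

On the lower boundary of $P$, the objective equals $\sigma p(z)-c_1z$. It is minimized at $z=2^r$, where $r=\lfloor Nc_1/\sigma\rfloor$. Define

$$G(z)=\sigma p(z)-c_1z-f^*,\qquad D_j(z)=p(z)-p(2^j)-\frac jN(z-2^j).$$

We say that $z$ *serves* $j$ if $D_j(z)\le G(z)$.

We first show that, almost surely, every $j$ with $r+2\le j\le N-1$ is served by an evaluated point. The function $g+D_j-G$ is affine, with slope $c_1-j/N\in[-1,1]$. Hence

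$$g_{j,\eta}=\min\{g,\;g+D_j-G-\eta\}$$

is admissible for every $\eta>0$. The corresponding problem has optimal value at most $f^*-\eta$, as one sees at $(2^j,p(2^j))$. A finite run in which no evaluated point serves $j$ is also a run for $g_{j,\eta}$, for some rational $\eta>0$. It then returns a non-optimal point. Such runs have probability zero.

Next we determine which of these indices a single point can serve. If $z\le2^r$, then

$$D_j(z)-D_j(2^r)=\int_z^{2^r}\Big(\frac jN-p'\Big)\ge\int_z^{2^r}\Big(\frac{c_1}\sigma-p'\Big)=\frac{G(z)}\sigma\ge G(z).$$

Since $D_j(2^r)>0$, such a point serves none of them.

Now let $z\in[2^{l-1},2^l]$ with $l>r$. Then $G(z)\le\sigma(l-r)z/N$. If $l\ge j+2$, integration over $[2^{l-2},z]$ gives

$$D_j(z)\ge(l-j-1)\,z/(2N).$$

If $l\le j-2$, integration over $[2^l,2^{l+1}]$ gives

$$D_j(z)\ge(j-l-1)\,z/N .$$

So $z$ can serve $j$ only if $|l-j|\le1+2\sigma(l-r)$.

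Write $J=j-r$ and $L=l-r$, and consider only the indices with $J\ge\varphi$. The last condition then implies

$$\frac{1-2\sigma}{1+\sigma}\,L\le J\le\frac{1+2\sigma}{1-\sigma}\,L .$$

As $\sigma\le1/8$, the logarithm of the ratio of these two bounds is at most $7\sigma$. Give the index $j$ the weight $1/J$. One evaluation then serves a total weight of at most $1/\varphi+7\sigma=8\sigma$.

With probability at least $1/2$ we have $r\le N/2$. In that case the total weight to be served is

$$\sum_{J=\lceil\varphi\rceil}^{N-1-r}\frac1J\ge\ln\frac N{4\varphi}\ge\frac12\ln N .$$

The expected number of evaluations is therefore at least $\frac12\cdot\frac1{8\sigma}\cdot\frac12\ln N$. □

The factor $\log N$ is also necessary when $k=n=2$, $B=I$ and $a=0$. On the same polygon, take $g(z,t)=(t-p(z))/2$ and $c=(\theta s,-s)$, with $s$ uniform in $[1/32,1/16]$ and $\theta$ uniform in $[0,1]$. The density of $c$ is bounded by an absolute constant. The objective is $\frac12+s$ times the one above, with $\sigma=2s/(1+2s)$ and with $c_1$ replaced by $\sigma\theta$. The modified functions remain admissible, so the same proof gives $\Omega(\log N)$ evaluations.

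### 5.2 Unperturbed instances

The last result shows that the randomness of $c$ cannot be replaced by the assumption that the instance has a short proof of optimality.

**Proposition 7** *Let $k=n=3$, $B=I$, $a=0$ and $c=0$, and let $N$ be a multiple of 8. There exist a polytope with $N$ extreme points and a family of admissible functions such that:*

*(a) for each function of the family, its values at five extreme points prove that one of these points is optimal;*

*(b) every exact algorithm that evaluates only at extreme points needs, in expectation, at least $N/16$ evaluations for some function of the family.*

**Proof.** Let $M=N/2$. Let $w_j$, $j\in\mathbb Z_M$, be the unit vectors of the plane at angles $2\pi j/M$, and put $\eta=1-\cos(2\pi/M)$. The extreme points of $P$ are the *bottom* points $(w_j,0)$ and the *top* points $(w_j/2,1)$. For $J\subset\mathbb Z_M$ and $(x,z)\in\mathbb R^2\times\mathbb R$, let

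$$g_J(x,z)=\min\Big\{1-z,\ \min_{j\notin J}\,(2-\eta-w_j\cdot x)\Big\}.$$

This function is admissible. It equals $0$ at the top points, $1$ at the bottom points indexed by $J$, and $1-\eta$ at the other bottom points. The family consists of the functions $g_J$, where $J$ is one of the $M/4$ cosets of $\{0,M/4,M/2,3M/4\}$.

(a) A concave function equal to 1 at the four bottom points indexed by $J$ is at least 1 on the square that they span. Every extreme point is within $\ell_1$-distance 1 of this square. An admissible function with these four values is therefore nonnegative on $P$. The value 0 at one top point completes the proof of optimality.

(b) For each $j$, consider the admissible function

$$\min\Big\{g_\emptyset,\ 1-z-\frac{\eta^2}4+\frac\eta2\Big(\frac12-w_j\cdot x\Big)\Big\}.$$

It is negative at the top point $j$, and it agrees with $g_\emptyset$ at all other extreme points. An exact algorithm applied to $g_\emptyset$ thus cannot stop before it has evaluated all $M$ top points.

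Its run on $g_J$ coincides with its run on $g_\emptyset$ until it evaluates a bottom point indexed by $J$. The $M/4$ cosets are disjoint, and each evaluation meets at most one of them. For a uniformly random coset, the expected number of evaluations is therefore at least $M/8=N/16$. □

## 6 Conclusion

For Lipschitz concave objectives of fixed rank, a random linear perturbation reduces the number of evaluations needed for exact minimization from linear to logarithmic in the number of extreme points. This holds for every polytope, and restricting the evaluations to extreme points does not affect the optimal order $\varphi\log N$. The savings anticipated in [14] can thus be guaranteed on average, although by a different covering algorithm.

Several questions remain open. We do not know whether the algorithm of [14] itself has a polylogarithmic bound in this model. The factor $(2k)^{O(k)}$ in our bounds is large, and we make no claim of practical efficiency. We have counted operations on real numbers, and have not carried out an analysis in the bit model. Finally, the density used in Theorem 2 is concentrated in one coordinate. For $c$ uniform in $[-\sigma,\sigma]^k$ with $k\ge2$, the optimal exponent of $1/\sigma$ may be smaller than $k$.
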